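# A Short Regret Analysis for Graph Bandits with Side-Observations and Switching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the minimax regret bound of Gong and Zhang (2025) for UCB-GGmax, a bandit algorithm for probabilistic graph feedback and constrained movement. One counting lemma controls both the learning regret and the number of switches, with no layers, phases or clique partitions. We obtain the published bound for the published algorithm, with an absolute constant and uniformly over reward distributions, once the horizon exceeds an explicit threshold. Some threshold is necessary: two examples show that the bound is false if it is read as uniform over all graphs and horizons. At every horizon we prove a corrected bound whose leading term has a better dependence on $T$, by a factor of $\sqrt{\log T}$.

## 1 Introduction

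In a stochastic multi-armed bandit, a learner tries to earn nearly as much as the best of several actions whose mean rewards are unknown (Lattimore and Szepesvári 2020). Gong and Zhang (2025) add two graphs to this model. A constraint graph $G_c$ says where the learner may move next, and a feedback graph $G_r$ says which rewards it may see. Their main result, Theorem 3.1 of their paper, bounds the regret of the algorithm UCB-GGmax by

$$\mathcal O\left(\sqrt{\frac{\alpha T}{p_*}}\,\log T+\frac{\chi D\log T}{\log(1+p_*/2)}\right).\tag{1}$$

Here $\alpha$ and $\chi$ are the independence and clique-partition numbers of $G_r$, $p_*$ is the smallest observation probability, and $D$ is the diameter of $G_c$.

The statement leaves open the range of $T$ in which the constant applies. We prove (1) as a bound for large $T$, and we disprove it as a bound for all graphs and horizons at once.

**Contributions.** Our proof counts the time spent in short episodes. Integrating this count bounds the number of episodes, and inverting it bounds the reward gaps. The only outside tools are the inequalities of Hoeffding and Markov.

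The result is a finite-time bound in terms of a graph parameter $\gamma\ge\alpha$ and the cost of the routes actually taken (Theorem 3.1). It implies (1) for UCB-GGmax above an explicit threshold, with no further assumption. If the algorithm's greedy step is dropped and each route costs at most $D$, it implies (1) at every horizon, apart from the cost of initialization (Theorem 3.2). Section 4 shows that neither of these two conditions can simply be removed. We do not treat the gap-dependent theorems of Gong and Zhang.

### Related Work

Feedback graphs go back to Mannor and Shamir (2011). Caron et al. (2012) studied them for stochastic rewards using clique covers. Their UCB-MaxN plays the empirically best neighbor of the arm with the highest index, which is the greedy step of UCB-GGmax. For UCB without that step, Lykouris, Tardos, and Wali (2020) obtained bounds in terms of $\alpha$ by arranging the pulls in independent layers and grouping the layers into phases. Mehta (2023) sharpened their sum over phases. Zhang, Johansson, and Li (2022) combined shortest paths with doubling episodes under movement constraints, without side-observations.

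Gong and Zhang describe their own proof as a layering argument, together with a separate bound on the number of episodes in terms of a clique partition. Our comparison rests on that description, since their appendix was not available to us.

The closest technique to ours is the pigeonhole lemma of Dann et al. (2020, Lemma 3 of the arXiv version). Its proof repeatedly removes the last vertex to reach a threshold, together with the vertices that observe it. The deletion step in our Lemma 3.2 is the same idea, applied to episodes. Their analysis also uses a second graph lemma, on self-normalized sums, which we do not need. Our parameter $\gamma$ is a version of the Grundy domination number (Brešar et al. 2014).

## 2 Problem Formulation

The undirected graphs $G_c$ and $G_r$ have the same set $V$ of $K$ nodes, with a loop at every node, and $G_c$ is connected. We write $\mathcal N_s(G)$ for the neighborhood of $s$ in $G$, which contains $s$. Rewards are independent and lie in $[0,1]$. Those of node $s$ are identically distributed with mean $\mu_s$. The best node $s^*$ has mean $\mu^*$, and $\Delta_s=\mu^*-\mu_s$.

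In round $t$ the learner moves to a node $s_t\in\mathcal N_{s_{t-1}}(G_c)$. Each $s\in\mathcal N_{s_t}(G_r)$ then reveals a reward, independently, with probability $p_{s_ts}\ge p_*>0$. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta_{s_t}.$$

Logarithms are natural, and $T\ge3$ throughout.

## 3 Methods

**Offline planning.** A *transfer* takes the learner to a new node along a simple path in $G_c$. UCB-GGmax uses a shortest path, where entering $s$ costs the estimated gap $\max_v\hat\mu_v-\hat\mu_s$. Our upper bounds allow any simple path.

Let $\bar D$ be a deterministic upper bound on the sum of the true gaps along a transfer. We may always take $\bar D=K$. Gong and Zhang charge each transfer at most $D$. That is valid if the route is shortest in the metric defining $D$, but it can fail for estimated routes. Our results hold whether $D$ is measured in edges or in true gaps.

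**Graph-agnostic algorithm.** Fix sets $A(v)$ with $v\in A(v)\subseteq\mathcal N_v(G_r)$. UCB-GGmax is Algorithm 1 with $A(v)=\mathcal N_v(G_c)\cap\mathcal N_v(G_r)$. Taking $A(v)=\{v\}$ drops the greedy step.

> **Algorithm 1**
>
> Make a fixed *tour* of $\tau\ge K$ rounds that visits every node.
>
> **For** episode $m=1,2,\dots$, starting in round $t_m$ with observation counts $n_s(m)$ and empirical means $\hat\mu_s(m)$:
>
> 1. Choose a *target* $a'_m$ maximizing $U_s(m)=\hat\mu_s(m)+\sqrt{\log t_m/n_s(m)}$.
> 2. Choose a *destination* $a_m\in A(a'_m)$ maximizing $\hat\mu_a(m)$.
> 3. Transfer to $a_m$.
> 4. *Stay* at $a_m$ for $L_m=\max\{1,n_{a'_m}(m)\}$ rounds, recording all feedback.

A node with no observations has index $+\infty$ and empirical mean $0$. The maximum in step 4 only prevents an empty stay when the target is such a node. During the tour and the transfers, feedback about the visited node is recorded, and it does not matter whether side-observations are recorded too. A depth-first tour has $\tau\le2K$.

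Since $K<t_m$ and $L_m<t_m$, every round $t$ of episode $m$ satisfies

$$t_m\le t<3t_m.\tag{2}$$

Let $\gamma$ be the greatest length of a sequence of pairs $(v_1,u_1),(v_2,u_2),\dots$ such that

$$u_i\in A(v_i)\ \text{ for all } i,\qquad u_i\notin\mathcal N_{v_j}(G_r)\ \text{ for all } i<j.\tag{3}$$

In words, no destination in the sequence observes a later target. The $v_i$ must be distinct, and an independent set gives such a sequence with $u_i=v_i$. Hence $\alpha\le\gamma\le K$, and $\gamma=\alpha$ when $A(v)=\{v\}$ for all $v$. Put

$$\Lambda=\frac{\gamma\log T}{p_*}\ge1.$$

**Regret bounds.** Let $M$ be the number of episodes that start by round $T$. Let $k_s(m)$ be the number of stay rounds spent in $\mathcal N_s(G_r)$ before episode $m$. Define $\mathcal E$ as the event that, for all $s\in V$ and $m\le M$,

$$\hat\mu_s(m)\le\mu_s+2\sqrt{\frac{\log T}{n_s(m)}}\qquad\text{and}\qquad k_s(m)\le\frac{2n_s(m)+6\log T}{p_*}.\tag{4}$$

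Call episode $m$ *optimistic* if $U_{s^*}(m)\ge\mu^*$. Both lemmas below assume $T>\tau$, and the first is routine concentration. All proofs are in the Appendix.

**Lemma 3.1** *We have $\mathbb P(\mathcal E)\ge1-2/T$. The expected number of rounds $t\le T$ in non-optimistic episodes is at most $9(1+\log T)$.*

The second lemma contains all the graph theory. A short stay means that the target has been observed only a few times, so the learner cannot have spent long next to it.

**Lemma 3.2** *On $\mathcal E$, for every $x\ge1$,*

$$S(x):=\sum_{m\le M:\ L_m\le x}L_m\ \le\ \frac{\gamma\,(3x+6\log T)}{p_*}.$$

*Consequently $M\le11\Lambda$.*

A destination with a large gap receives only a short stay, so the same count bounds the regret.

**Theorem 3.1** *For every instance and every $T\ge3$, Algorithm 1 satisfies*

$$\mathcal R(T)\le\tau+32\sqrt{\frac{\gamma T\log T}{p_*}}+\frac{11\,\gamma\bar D\log T}{p_*}.$$

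For large $T$, the factor $\sqrt{\log T}$ saved relative to (1) pays for replacing $\gamma$ by $\alpha$.

**Theorem 3.2** *The bound (1) holds with an absolute constant in each of the following cases.*

*(a) For Algorithm 1, and in particular for UCB-GGmax, whenever $T\ge\max\{e^{\gamma/\alpha},\,K^4/p_*,\,\tau^2\}$. In this range, for all reward distributions,*

$$\mathcal R(T)\le44\sqrt{\alpha T/p_*}\,\log T.$$

*(b) For every $T\ge3$, apart from the tour's cost $\tau$, if $A(v)=\{v\}$ for all $v$ and each transfer costs at most $D$.*

## 4 Hard Instances

Two examples show that (1) cannot hold for all graphs and horizons with a single constant. In both, $p_*=1$, $D\le2$ and $\tau\le2K$, so adding the cost of the tour does not rescue the bound.

**Dependence on $\alpha$.** Staying at a target observes every clique that contains it. Staying at a neighbor of the target may observe only one node of that clique.

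**Proposition 4.1** *For $n\ge64$ and $T\ge n^3$, there is an instance with $K=2n$, $\alpha=\chi=2$ and $\gamma=n$ on which UCB-GGmax has*

$$\mathcal R(T)\ge\tfrac1{128}\sqrt{nT\log T}.$$

Here (1) is $\mathcal O(\sqrt T\log T)$, which fails for $T=n^3$ as $n\to\infty$. On these instances it can hold only if $\log T=\Omega(\gamma/\alpha)$. So an exponential threshold is necessary in Theorem 3.2(a), and the leading term of Theorem 3.1 is attained up to a constant.

**Dependence on $D$.** A route that looks free under the estimates can be expensive, even when the greedy step plays no role.

**Proposition 4.2** *For $n\ge5$ and $T=n^2$, there is an instance with $K=\alpha=\chi=\gamma=2n+3$ and $A(v)=\{v\}$ on which UCB-GGmax has $\mathcal R(T)\ge(T-1)/16$.*

Here (1) is $\mathcal O(T^{3/4}\log T)$. Thus $\bar D$ cannot be replaced by $D$ in Theorem 3.1 when routes are computed from empirical means.

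## Appendix

### A Proofs of the Upper Bounds

We use the inequality of Hoeffding (1963): the average of $n$ independent $[0,1]$-valued variables exceeds its mean by $\varepsilon\ge0$ or more with probability at most $e^{-2n\varepsilon^2}$. The same bound holds for falling short by $\varepsilon$ or more.

**Proof of Lemma 3.1.** Draw the successive recorded rewards of each node $s$ in advance, and let $\bar r_{s,n}$ be the average of the first $n$. Also draw independent uniform variables $\xi_{s,1},\xi_{s,2},\dots$ on $[0,1]$. The $k$-th stay round in $\mathcal N_s(G_r)$, spent at a node $a$, reveals $s$ exactly when $\xi_{s,k}\le p_{as}$. Then $B_{s,k}=|\{i\le k:\xi_{s,i}\le p_*\}|$ is binomial, and $n_s(m)\ge B_{s,k_s(m)}$.

Hoeffding's inequality gives

$$\mathbb P\big(\bar r_{s,n}>\mu_s+2\sqrt{\log T/n}\big)\le T^{-8}.$$

Since $\mathbb E\,e^{-B_{s,k}}=(1-p_*(1-1/e))^k\le e^{-kp_*/2}$, Markov's inequality gives

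$$\mathbb P\big(B_{s,k}<kp_*/2-3\log T\big)\le T^{-3}.$$

A union bound over the $K\le T$ nodes and over $1\le n,k\le T$ proves the first claim.

If a round $t\ge3$ lies in a non-optimistic episode, then by (2) some $n\le t$ has $\bar r_{s^*,n}<\mu^*-\sqrt{\log(t/3)/n}$. This has probability at most $t\,(t/3)^{-2}=9/t$. The bound $9/t$ is trivial for $t<3$, and summing it over $t\le T$ proves the second claim. ∎

**Proof of Lemma 3.2.** List the episodes $m\le M$ with $L_m\le x$. Select the last episode $m$ on the list. Delete it, together with every earlier listed episode whose destination lies in $\mathcal N_{a'_m}(G_r)$. Since $n_{a'_m}(m)\le L_m\le x$, (4) shows that the deleted stays have total length at most

$$L_m+k_{a'_m}(m)\le\frac{3x+6\log T}{p_*}.$$

Repeat until the list is empty. In chronological order, the pairs $(a'_m,a_m)$ of the selected episodes satisfy (3), because each survived the deletions made for the later ones. So there are at most $\gamma$ selections, which proves the bound on $S(x)$.

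All stays except the last end before round $T$, and $L_M<T$. Hence $S(x)\le2T$ for all $x$. Using $1=L_m\int_{L_m}^\infty x^{-2}\,dx$ for each episode,

$$M=\int_1^\infty\frac{S(x)}{x^2}\,dx\le\frac{\gamma}{p_*}\int_1^T\frac{3x+6\log T}{x^2}\,dx+2\le9\Lambda+2\le11\Lambda.\qquad∎$$

**Proof of Theorem 3.1.** The claim is trivial for $T\le\tau$, so let $T>\tau$. We first show that, on $\mathcal E$, every optimistic episode $m\le M$ satisfies

$$\Delta_{a_m}\le3\sqrt{\log T/L_m}.\tag{5}$$

Omit the index $m$. If $L=1$, the right side exceeds $1$ and there is nothing to prove. Otherwise $n_{a'}=L$. Steps 1 and 2 give $U_a\le U_{a'}$ and $\hat\mu_a\ge\hat\mu_{a'}$, which together force $n_a\ge L$. Then (4) gives

$$\mu^*\le U_{s^*}\le U_{a'}\le\hat\mu_a+\sqrt{\log T/L}\le\mu_a+3\sqrt{\log T/L},$$

which is (5).

Still on $\mathcal E$, take the stay rounds $t\le T$ of optimistic episodes and sort their gaps as $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$. If $\varepsilon_i>0$, then by (5) the first $i$ of these rounds lie in episodes with $L_m\le9\log T/\varepsilon_i^2$. By Lemma 3.2,

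$$i\le S\big(9\log T/\varepsilon_i^2\big)\le\frac{33\Lambda}{\varepsilon_i^2},\qquad\text{so}\qquad\sum_i\varepsilon_i\le\sum_{i=1}^T\sqrt{\frac{33\Lambda}{i}}\le12\sqrt{\Lambda T}.$$

The tour costs at most $\tau$, and on $\mathcal E$ the transfers cost at most $M\bar D\le11\Lambda\bar D$. By Lemma 3.1, the non-optimistic episodes and the complement of $\mathcal E$ contribute, in expectation, at most

$$9(1+\log T)+2\le20\log T\le20\sqrt{\Lambda T}.$$

Adding these terms gives $\mathcal R(T)\le\tau+32\sqrt{\Lambda T}+11\Lambda\bar D$. ∎

**Proof of Theorem 3.2.** (a) Take $\bar D=K$ and put $Q=\sqrt{\alpha T/p_*}\,\log T$. The conditions on $T$ give $\tau\le\sqrt T$, $\gamma\le\alpha\log T$ and $\gamma K/p_*\le K^2/p_*\le\sqrt{T/p_*}$. The three terms of Theorem 3.1 are therefore at most $Q$, $32Q$ and $11Q$.

(b) Apply Theorem 3.1 with $\gamma=\alpha\le\chi$ and $\bar D=D$, and use $\log(1+p_*/2)\le p_*$. ∎

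### B Proofs for the Hard Instances

**Proof of Proposition 4.1.** Let $G_c=G_r$ consist of two cliques $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$, joined by the edges $x_iy_i$. All observation probabilities are $1$. Then $\alpha=\chi=2$ and $D\le2$.

The pairs $(y_i,x_i)$ satisfy (3). In any sequence satisfying (3), the nodes $v_2,v_3,\dots$ are among the $n-1$ non-neighbors of $u_1$. Hence $\gamma=n$.

Put $\delta=\frac18\sqrt{n\log T/T}\le\frac12$. The rewards are constant: $2\delta$ at $x_1$, $\delta$ at every other $x_i$, and $0$ at every $y_i$. Use the tour $y_1,\dots,y_n,x_n,\dots,x_1$.

After the tour all estimates are exact. Every destination is then an $x$-node, and shortest paths between $x$-nodes avoid the $y$-nodes. So each later round reveals at most one $y$-node. Hence, at the start of any episode $m\le M$, some $y_i$ has

$$n_{y_i}(m)\le n+1+T/n\le2T/n.$$

We claim that at least $T/8$ rounds are not stay rounds at $x_1$. Suppose otherwise. Then some round $t$ with $7T/8<t\le T$ is a stay round at $x_1$. By (2), its episode $m$ has $t_m>7T/24>\sqrt T$. Before $t_m$ there were at least $7T/24-1-T/8\ge T/8$ stay rounds at $x_1$. Each of them revealed $a'_m$, because $a'_m$ is a neighbor of $a_m=x_1$. Therefore

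$$\sqrt{\frac{n\log t_m}{2T}}\le U_{y_i}(m)\le U_{a'_m}(m)\le2\delta+\sqrt{\frac{8\log t_m}{T}}.$$

For $n\ge64$ we have $\sqrt{n/2}-\sqrt8\ge\sqrt{n/8}$. Since $\log t_m>\frac12\log T$, it follows that $2\delta>\frac14\sqrt{n\log T/T}=2\delta$. This contradiction proves the claim.

Of the rounds in the claim, at most $1+M$ are spent at $x_1$: one in the tour and at most one per transfer. The event $\mathcal E$ is certain on this instance, so Lemma 3.2 gives

$$1+M\le1+11\,T^{1/3}\log T\le T/16,$$

where the last step uses $T\ge64^3$. At least $T/16$ rounds therefore have gap at least $\delta$, and $\mathcal R(T)\ge\delta T/16$. ∎

**Proof of Proposition 4.2.** Let $G_r$ have only loops, each with observation probability $1$. The graph $G_c$ and the rewards are as follows.

- A path $b_1,\dots,b_n$ has constant rewards $1/2$.
- Nodes $e_0,\dots,e_n$ have constant rewards $\mu_{e_i}=\frac12-\frac{i+1}{8n}>0$. Node $e_i$ is joined to $b_1$ for even $i$ and to $b_n$ for odd $i$.
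- A node $s^*$ has Bernoulli rewards with mean $3/4$.
- A hub $h$ has reward $0$ and is joined to every other node, so $D\le2$.

The tour visits each node other than $h$ once, moving to $h$ after each. With probability $1/4$, the one reward seen at $s^*$ is $0$. Condition on this event.

As long as some $e_i$ has not been revisited, the following holds by induction over episodes. The index of $e_i$ exceeds those of $h$ and $s^*$, so neither is a destination. The nodes $b_j$ have estimated gap zero and all other nodes have positive estimated gap, so only the $b_j$ occur in the interior of a transfer. In particular, $s^*$ is not revisited.

The $e_i$ are thus first revisited as destinations, in decreasing order of reward: $e_0,e_1,\dots,e_n$. Between consecutive ones the learner must cross the whole path, which takes at least $n$ rounds. So $s^*$ is not revisited within the first $T=n^2$ rounds. Every other node has gap at least $1/4$, and hence $\mathcal R(T)\ge\frac14\cdot\frac14\,(T-1)$. ∎
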